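# Voted Passive-Aggressive Learning with a Fixed Universal Kernel Is Bayes Consistent for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggressive MIRA (AMIRA) projects its weights onto the margin constraints of an example whenever the functional margin is at most $1-\epsilon$. It has no slack, no regularizer and no decaying step size. We show that its hypotheses nevertheless determine a nearly optimal classifier on noisy data.

We make one pass over i.i.d. examples, with a fixed normalized kernel whose functions are dense in $L^2$, such as a Gaussian kernel of any bandwidth. We then combine the hypotheses by a vote weighted by the updates they would make. For $\epsilon=0$, which is the Passive-Aggressive algorithm, the vote converges almost surely in $L^1$ to the true class probabilities, for **every** distribution. For $\epsilon>0$, the limiting error exceeds the Bayes error by at most $\epsilon$ with two classes, and by at most $2M^2\epsilon$ with $M$ classes. The multiclass results are for updates that consider all rival labels. The same proof gives universal consistency for kernel logistic regression with averaged predictions and any constant step size in $(0,2]$.

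## 1. Introduction

The binary soft-margin SVM with a Gaussian kernel is *universally consistent*: if its regularization shrinks at a suitable rate, its error tends to the Bayes error for every distribution (Steinwart, 2005). Kernel stochastic gradient methods have related guarantees when their step sizes shrink (Ying & Zhou, 2006; 2017).

MIRA (Crammer & Singer, 2003) and vanilla Passive-Aggressive learning (PA) (Crammer et al., 2006) shrink nothing. Each update fits the current example exactly, even if its label is wrong. Zhao & Huang (2013) joined the two in the family AMIRA$_\epsilon$ and proved that it approximates the maximum margin on separable data. They left out slack parameters, and still observed accuracy comparable to an SVM. On inseparable data, however, the bounds for these algorithms involve the hinge loss of a comparator and do not give the Bayes error. The last hypothesis really can fail. If all inputs are equal and the label is $+1$ with probability $p$, it predicts the most recent label and has error $2p(1-p)$.

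Voting over the hypotheses is a standard remedy (Freund & Schapire, 1999; Khardon & Wachman, 2007), and three earlier works suggest how much it might achieve. Gelfand et al. (2010) observed that Perceptron votes match the feature moments of the data. Dieuleveut & Bach (2016) proved consistency with a constant step for averaged least squares, where the update is linear in the weights. Closest to us, Babichev & Bach (2018) proposed averaging the predictions of constant-step logistic regression and argued that this is consistent with a universal kernel. Their argument starts from convergence of the iterates to a stationary distribution, which they do not establish in infinite dimension.

*Table 1. Limiting error with a fixed universal kernel.*

| Algorithm | shrinks with sample size | limiting error |
|---|---|---|
| binary SVM | regularization | Bayes |
| multiclass SVM of Crammer & Singer (2001) | regularization | can exceed Bayes (Tewari & Bartlett, 2007) |
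| averaged least squares | nothing | Bayes |
| PA, last hypothesis | nothing | can exceed Bayes |
| **voted PA, all rival labels** | nothing | **Bayes** |
| **voted binary AMIRA$_\epsilon$** | nothing | **at most Bayes $+\ \epsilon$** |
| **logistic, averaged predictions** | nothing | **Bayes** |

Our results are for one pass over i.i.d. data with a normalized universal kernel.

1. We define a vote for binary and multiclass AMIRA that leaves training unchanged and outputs class probabilities.
2. For PA, we prove that these probabilities converge to the true ones almost surely in $L^1$. We assume no input density, no smoothness and no lower bound on the class probabilities.
3. For AMIRA$_\epsilon$, we bound the limiting excess error by $\epsilon$ for two classes and by $2M^2\epsilon$ for $M$ classes.
4. We prove the conclusion of Babichev & Bach (2018) for multiclass logistic regression with step size at most 2, without assuming a stationary distribution.

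The main difficulty comes from inputs at which some label has small but positive probability. There the loss barely restrains the scores, so rare updates can interact with very large margins. We control this with a coupling: two independent runs can be made to share almost all their examples without changing any joint statistic of small entropy.

## 2. The Algorithm

The examples $(X_t,Y_t)$, $t=0,1,\dots$, are i.i.d. with $M\ge2$ possible labels. Let $\mu$ be the law of $X_t$ and $\eta_y(x)=\Pr(Y_t=y\mid X_t=x)$. The kernel has a measurable feature map $\phi$ into a separable Hilbert space $\mathcal H$. Throughout we assume:

**(U)** $\|\phi(x)\|=1$ for all $x$, and the functions $x\mapsto\langle v,\phi(x)\rangle$, $v\in\mathcal H$, are dense in $L^2(\mu)$.

A Gaussian kernel on $\mathbb R^d$ satisfies (U) for every bandwidth and every $\mu$ (Steinwart & Christmann, 2008, Theorem 4.63).

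### 2.1. Binary Voted AMIRA

Take labels $\pm1$, start from $w^0=0$, and write $f_t(x)=\langle w^t,\phi(x)\rangle$. If $Y_tf_t(X_t)\le1-\epsilon$, AMIRA adds $(Y_t-f_t(X_t))\phi(X_t)$ to the weights.

At a test point, we compute the average hinge loss of each label and turn it into a probability:
$$H_y(x)=\frac1T\sum_{t<T}\big(1-yf_t(x)\big)_+,\qquad \pi_{T,+1}(x)=\frac{H_{-1}(x)}{H_{+1}(x)+H_{-1}(x)}.$$
We predict the label with the smaller loss. This is the sign of $\sum_t\big(f_t+\operatorname{clip}_{[-1,1]}f_t\big)$, that is, the averaged hypothesis plus a clipped vote. The values $f_t(x)$ are partial sums of one kernel expansion, so the vote needs no more kernel evaluations than the last hypothesis.

### 2.2. Multiclass Voted AMIRA

Now $w\in\mathcal H^M$, and the score vector is $f_w(x)=(\langle w_z,\phi(x)\rangle)_{z\le M}$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^M$ and $e_z$ for its basis vectors.

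Let $\Pi_y$ be the projection onto $\{\theta:\theta_y-\theta_z\ge1\text{ for all }z\ne y\}$. The *projection update* is
$$g_y(\theta)=\Pi_y\theta-\theta=\sum_{z\ne y}\alpha_{yz}(\theta)(e_y-e_z),\qquad\alpha_{yz}\ge0.\tag{1}$$
It is the negative gradient of $\ell_y=\frac12|g_y|^2$. The training step below is the $k$-best AMIRA of Zhao & Huang (2013), with $k$ large enough to include every rival label. For $\epsilon=0$ it is
$$w^{t+1}=w^t+g_{Y_t}\big(f_{w^t}(X_t)\big)\otimes\phi(X_t).\tag{2}$$

**Algorithm 1** Voted AMIRA$_\epsilon$

> **Training.** Set $w^0=0$. For $t=0,\dots,T-1$:
> 1. Let $Z$ be the set of labels $z\ne Y_t$ whose score at $X_t$ trails that of $Y_t$ by at most $1-\epsilon$.
> 2. Let $w^{t+1}$ be the nearest weight vector to $w^t$ for which $Y_t$ leads every $z\in Z$ by at least 1.
>
> **Prediction at $x$.**
> 1. Compute $\bar\alpha_{yz}=\frac1T\sum_{t<T}\alpha_{yz}(f_{w^t}(x))$ from Eq. 1.
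> 2. Let $\pi_T(x)$ be the stationary distribution of the Markov chain on labels with rate $\bar\alpha_{yz}$ from $y$ to $z$.
> 3. Predict a label that maximizes $\pi_T(x)$.

For $M=2$, the difference of the two scores follows the binary algorithm, and the two votes agree. Stationary distributions are used in a similar way to combine pairwise classifiers (Wu et al., 2004).

### 2.3. The Logistic Update

Let $p(\theta)$ be the softmax of $\theta$ and fix $\lambda\in(0,2]$. The *logistic update* is Eq. 2 with
$$\ell_y=-\lambda\log p_y,\qquad g_y=-\nabla\ell_y=\lambda(e_y-p),\qquad\alpha_{yz}=\lambda p_z.$$
The vote is then the averaged prediction $\pi_T(x)=\frac1T\sum_{t<T}p(f_{w^t}(x))$.

## 3. Convergence and Error Analysis

**Theorem 1** (universal consistency). *Assume (U), and run Eq. 2 from $w^0=0$ with the projection update or the logistic update. For every distribution of the examples, almost surely,*
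$$\int\|\pi_T(x)-\eta(x)\|_1\,d\mu(x)\to0.$$
*In particular, the error of the vote tends to the Bayes error almost surely.*

The second statement follows from the first, because a label $\hat y$ maximizing $\pi_T$ has $\max_y\eta_y-\eta_{\hat y}\le\|\pi_T-\eta\|_1$.

We first reduce the theorem to showing that the average update at a test point vanishes (Section 3.1). We then pass to a stationary limit (Section 3.2), compare two independent runs of it (Section 3.3), and finish with an energy identity (Section 3.4). Section 3.5 treats $\epsilon>0$. Constants $C,c>0$ depend only on $M$ and $\lambda$ and may change from line to line.

### 3.1. Properties of the Updates

Both updates ignore a common shift of the scores. Scores may diverge, so we normalize them into the compact space
$$K=\{a\in[-\infty,0]^M:\max_za_z=0\}.$$
For $a\in K$ and $\theta\in\mathbb R^M$, let $a\oplus\theta$ be $a+\theta$ shifted to have maximum zero. This operation is continuous. We use the convention $0\cdot\infty=0$. Put
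$$h_y(a)=2g_y(a)\cdot a+|g_y(a)|^2,$$
which is the change in $\|w\|^2$ caused by an update. Let $q=2$ for the projection update and $q=1$ for the logistic update.

**Lemma 1.** *The functions $\ell_y,g_y,\alpha_{yz},h_y$ extend continuously to $\{a\in K:a_y>-\infty\}$, with $\alpha_{yz}=0$ if $a_z=-\infty$. On this set:*

1. *(Convexity) If $a=\tilde a\oplus\theta$, then*
$$g_y(a)\cdot\theta\le\ell_y(\tilde a)-\ell_y(a),\qquad\big(g_y(a)-g_y(\tilde a)\big)\cdot\theta\le-|g_y(a)-g_y(\tilde a)|^2.\tag{3}$$
*Also $|g_y|^2\le2\ell_y$.*
2. *(Growth) $|g_y|\le C(1+|a_y|)^{q-1}$, $\ \ell_y\le C(1+|a_y|^q)$, and $h_y\le C-c|a_y|^q$.*
3. *(Restriction) If $y\in S$ and $\alpha_{yz}(a)=0$ for all $z\notin S$, then $g_y(a)$ equals the update of the same type computed with label set $S$.*

*Proof.* For the projection update, the KKT conditions give
$$\alpha_{yz}=(a_z+1-\tau)_+,\qquad\text{where }\tau\text{ is the unique solution of }\ \tau=a_y+\sum_{z\ne y}(a_z+1-\tau)_+ .$$
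Labels with $a_z\le a_y-1$ play no role. This gives the continuous extension, part 3, and $\alpha_{yz}\le1+|a_y|$.

If $a_{\hat z}=0$ and $y\ne\hat z$, then $\alpha_{y\hat z}$ is the largest coefficient. So $\alpha_{y\hat z}\ge1-\tau\ge1+|a_y|-(M-1)\alpha_{y\hat z}$, that is,
$$\alpha_{y\hat z}\ge(1+|a_y|)/M.\tag{4}$$
Hence $\sigma=\sum_z\alpha_{yz}$ always satisfies $|a_y|/M\le\sigma\le|g_y|$. Complementary slackness gives $h_y=2\sigma-|g_y|^2\le2-\sigma^2/2$. This proves part 2 and the continuity of $h_y$.

For the logistic update, $g_y$ is bounded, $\ell_y\le\lambda(\log M+|a_y|)$, and $h_y=2\lambda(a_y-\sum_zp_za_z)+|g_y|^2$. Each $p_za_z$ is bounded and continuous on $K$, because $p_z\le e^{a_z}$. Part 3 holds because $\alpha_{yz}=0$ forces $a_z=-\infty$.

Both losses are nonnegative and convex, with 1-Lipschitz gradients. Part 1 is standard for such functions (Nesterov, 2004, Theorem 2.1.5), and extends by continuity. □

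We set $h_y=-\infty$ and $g_y=0$ where $a_y=-\infty$. Then $h_y$ is continuous from $K$ to $[-\infty,C]$. Define the mean update and the *residual*
$$\Psi(x,a)=\sum_y\eta_y(x)g_y(a),\qquad R_T(x)=\frac1T\sum_{t<T}\Psi\big(x,f_{w^t}(x)\big).$$

**Lemma 2.** *For any sequence of hypotheses, $\pi_T(x)$ is unique and $\|\pi_T(x)-\eta(x)\|_1\le\|R_T(x)\|_1/c_0$. Here $c_0=1/M$ for the projection update, improving to $c_0=1$ if $M=2$, and $c_0=\lambda$ for the logistic update.*

*Proof.* There is a probability vector $\rho$ with $\bar\alpha_{yz}\ge c_0\rho_z$ for all $y\ne z$. For the projection update this follows from Eq. 4, or from $\bar\alpha_{12}+\bar\alpha_{21}\ge1$ if $M=2$. For the logistic update it is immediate.

The generator of the label chain is therefore $G=G'+c_0(\mathbf 1\rho^\top-I)$, where $G'$ is also a generator. A row vector $v$ with zero sum satisfies $vG=-v(c_0I-G')$. Since $(c_0I-G')^{-1}=\int_0^\infty e^{-c_0t}e^{tG'}dt$ and $e^{tG'}$ is stochastic, $\|v\|_1\le\|vG\|_1/c_0$. This proves uniqueness. Now take $v=\pi_T-\eta$, for which $vG=R_T$. □

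It remains to prove $\int|R_T|\,d\mu\to0$. Let $a^t$ be the normalized scores at $X_t$ in round $t$. Then
$$0\le\|w^T\|^2=\sum_{t<T}h_{Y_t}(a^t),\qquad\text{so}\qquad\sum_{t<T}\big(|a^t_{Y_t}|^q+|g_{Y_t}(a^t)|^2\big)\le CT.\tag{5}$$
Thus $w^T/T\to0$, which makes $R_T$ small against each fixed kernel function. The work lies in ruling out a residual that oscillates on finer and finer scales.

We will use the martingale strong law in the following form.

**(L)** Let $\mathcal F_t$ be generated by the examples before round $t$. If $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\sum_{t<T}\mathbb E\xi_t^2=O(T)$, then $\frac1T\sum_{t<T}(\xi_t-\mathbb E[\xi_t\mid\mathcal F_t])\to0$ almost surely. The same holds for uniformly bounded $\mathcal F_{t+n}$-measurable $\xi_t$, by splitting $t$ into residue classes modulo $n$.

### 3.2. A Stationary Limit

Replacing $x$ by $(\phi(x),\eta(x))$ changes neither the algorithm nor (U). So we may assume that the input space is Polish and that $\phi$ and $\eta$ are continuous.

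A *state* is a probability law $\nu$ of a pair $(x,a)$, with $x\sim\mu$ and $a\in K$. States form a compact metrizable space under weak convergence. The weights $w^t$ define the state $\nu_t$ in which $a$ is the normalization of $f_{w^t}(x)$. In a limit of such states, $a$ can be random given $x$, and this records the oscillations. Such limits are Young measures, and their use with monotonicity follows the method described by Tartar (1979).

Let $P_\nu$ be the law of $\zeta=(x,a,y)$, where $(x,a)\sim\nu$ and $y\sim\eta(x)$. Call $\nu$ *proper* if $a_y>-\infty$ almost surely under $P_\nu$. The *run* on examples $\zeta_0,\zeta_1,\dots$ is defined by $u^0=0$ and
$$a^s(\zeta)=a\oplus f_{u^s}(x),\qquad g^s(\zeta)=g_y(a^s(\zeta)),\qquad u^{s+1}=u^s+g^s(\zeta_s)\otimes\phi(x_s).$$
Here $u^s$ is the displacement of the weights, and each example carries its *initial* scores.

Write $\nu\oplus u$ for the law of $(x,a\oplus f_u(x))$. If the $\zeta_s$ are i.i.d. from $P_\nu$, then $\nu\oplus u^s$ is a Markov chain on states. The algorithm's sequence $(\nu_t)$ is this chain.

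Both $(\nu,u)\mapsto\nu\oplus u$ and $\nu\mapsto P_\nu$ are continuous. The extended continuous mapping theorem gives:

**(C)** Let $F(\nu,\zeta_0,\dots,\zeta_n)$ be bounded and measurable, and continuous wherever every $\zeta_i$ has $a_y>-\infty$. Then $\int F\,dP_\nu^{n+1}$ is continuous in $\nu$ at every proper state.

**Lemma 3.** *Almost surely, every limit point $\Lambda$ of $\Lambda_T=\frac1T\sum_{t<T}\delta_{\nu_t}$ is invariant for the chain. Moreover, for $\nu\sim\Lambda$ and $(x,a,y)\sim P_\nu$,*
$$\mathbb E\,h_y(a)\ge0\qquad\text{and}\qquad\mathbb E|a_y|^q\le C.\tag{6}$$

*Proof.* For each integer $L$, the function $\max(h_y,-L)$ is bounded and continuous. By Eq. 5 and (L), its mean under any limit point is nonnegative. Letting $L\to\infty$ gives the first inequality, and Lemma 1 gives the second. In particular, $\Lambda$-almost every state is proper.

Let $F$ range over a countable dense set of continuous functions on states, and let $F^+$ be the expected value of $F$ after one step. By (L), $\int(F^+-F)\,d\Lambda_T\to0$. By (C), $F^+$ is continuous $\Lambda$-almost everywhere. Hence $\int F^+d\Lambda=\int F\,d\Lambda$. □

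Fix an invariant $\Lambda$ satisfying Eq. 6, and start runs from $\nu\sim\Lambda$. For a test point $(x,a)\sim\nu$ drawn independently of the run, the triple
$$\big(\nu\oplus u^s,\ x,\ a\oplus f_{u^s}(x)\big)$$
is a stationary Markov chain. Let $Q$ be its transition operator on $L^2$. We have $\Psi\in L^2$, so the mean ergodic theorem gives a limit
$$\bar\Psi(\nu,x,a)=\lim_{k\to\infty}\frac1k\sum_{s<k}Q^s\Psi\quad\text{in }L^2,\qquad Q\bar\Psi=\bar\Psi.$$
The one-step change of $\bar\Psi$ has mean square $2\|\bar\Psi\|_2^2-2\langle\bar\Psi,Q\bar\Psi\rangle=0$, so $\bar\Psi$ is constant along the chain. Our goal is to show $\bar\Psi=0$.

Let $S=S(x)=\{y:\eta_y(x)>0\}$, and let $a_S$ be $a$ with its coordinates outside $S$ replaced by zero. For $\delta>0$ put
$$A=\{x:\eta_y(x)\ge\delta\text{ for all }y\in S(x)\},\qquad\kappa=\delta+\mu(A^c).$$
Then $\kappa\to0$ as $\delta\to0$, and $\mathbb E[\mathbf 1_A|a_S|^q]<\infty$ by Eq. 6.

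**Lemma 4.**

1. *$Q^s\Psi\to\bar\Psi$ in $L^2$.*
2. *$\mathbb E[\bar\Psi\mid\nu,x]=0$.*
3. *Almost surely, $\alpha_{yz}(a)=0$ for all $y\in S$ and $z\notin S$.*
4. *$\mathbb E[\mathbf 1_A|\bar\Psi|^2]\le-\mathbb E[\mathbf 1_A\,\bar\Psi\cdot a_S]$.*

*Proof.* 1. Give a second run $\tilde u$ one extra example at the start, and then feed both runs the same examples. By Eq. 3, each common step lowers $\|u-\tilde u\|^2$ by at least $|g-\tilde g|^2$. Jensen's inequality gives
$$\sum_s\|Q^s\Psi-Q^{s+1}\Psi\|_2^2\le\sum_s\mathbb E|g^s(\zeta_s)-\tilde g^s(\zeta_s)|^2\le\mathbb E|g_y(a)|^2<\infty.$$
So $Q^s(\Psi-\frac1k\sum_{i<k}Q^i\Psi)\to0$ for each fixed $k$. Let $k\to\infty$, using that $Q$ is a contraction.

2. By convexity,
$$\|u^{s+1}\|^2-\|u^s\|^2=2g^s(\zeta_s)\cdot f_{u^s}(x_s)+|g^s(\zeta_s)|^2\le2\ell_{y_s}(a^0(\zeta_s)).$$
Hence $\mathbb E\|u^n\|^2\le Cn$. On the other hand,
$$\tfrac1n\mathbb E[u^n\mid\nu]=\frac1n\sum_{s<n}\int Q^s\Psi\otimes\phi\,d\nu\ \to\ \int\bar\Psi\otimes\phi\,d\nu\quad\text{in }L^2.$$
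The last integral is therefore zero, and (U) gives the claim.

3. On $\{\eta_z(x)=0\}$, the coordinate $\Psi_z=-\sum_{y\in S}\eta_y\alpha_{yz}$ is nonpositive. The chain does not move $x$, so $\Psi_z$ and $\bar\Psi_z$ have the same integral over this set. By part 2 that integral is zero.

4. Draw $a,a'$ independently from their conditional law given $(\nu,x)$, and move both by the same run. On $S$, their difference remains $a-a'$ up to a common shift. By part 3, stationarity and the restriction property, their updates are those for the label set $S$. Apply Eq. 3 with that label set, and average over the label and the run. Jensen's inequality gives
$$\big(Q^s\Psi(a)-Q^s\Psi(a')\big)\cdot(a_S-a'_S)\le-|Q^s\Psi(a)-Q^s\Psi(a')|^2,$$
where we suppress $(\nu,x)$. By part 1, the same holds for $\bar\Psi$.

Multiply by $\mathbf 1_A$ and take expectations. All terms are integrable, since $\bar\Psi\in L^2$, and $\bar\Psi$ is bounded when $q=1$. The cross terms vanish by part 2, which leaves the claim. □

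### 3.3. Comparing Two Runs

Let $u$ and $\tilde u$ be two runs of length $n$ from the same $\nu$. A tilde marks quantities of the second run. For $\zeta=(x,a,y)$ and $z\ne y$, write
$$\alpha^s_z(\zeta)=\alpha_{yz}(a^s(\zeta)),\qquad\tilde m^s_z(\zeta)=\big(\tilde a^s_y(\zeta)-\tilde a^s_z(\zeta)\big)_+ .$$
The quantity that we must control outside $A$ is
$$B_n=\sum_{s<n}\mathbf 1[x_s\notin A]\sum_{z\ne y_s}\alpha^s_z(\zeta_s)\,\tilde m^s_z(\zeta_s),$$
where the $\zeta_s$ are the examples of the first run. Few rounds contribute to $B_n$, but Eq. 6 gives no moment bound for $\tilde m$ in those rounds.

We generate both runs from a table. Given $\nu$, draw $\zeta_{s,i}$ i.i.d. from $P_\nu$ for $s<n$ and $i\in\{1,2\}$. Let $\mathcal P$ consist of $\nu$ and the table. A *selector* $j\in\{1,2\}^n$ defines the run on the examples $\zeta_{s,j_s}$. If $j$ is uniform and independent of $\mathcal P$, and $\bar j$ is its complement, then $j$ and $\bar j$ define runs that are independent given $\nu$. This is the usual double sample; conditioning on it to measure information is an idea of Steinke & Zakynthinou (2020).

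For two runs defined by selectors, put
$$V_s=1+\sum_{i=1}^2\Big(|a^s_y(\zeta_{s,i})|^q+|\tilde a^s_y(\zeta_{s,i})|^q\Big),$$
where $y$ is the label of $\zeta_{s,i}$.

**Lemma 5** (stability). *For the runs defined by any two selectors $j,j'$,*
$$\|u^n-\tilde u^n\|^2+B_n\le C\sum_{s<n}V_s\big(\mathbf 1[j_s\ne j'_s]+\mathbf 1[x_s\notin A]\big).$$

*Proof.* Fix a round. Let $D=u^s-\tilde u^s$ and $\theta=f_D(x_s)$. Let $a,\tilde a$ be the current scores of the two runs at the first run's example, whose label is $y$, and let $g=g_y(a)$. By Eq. 3,
$$b_s=\ell_y(\tilde a)-\ell_y(a)-g\cdot\theta\ge0.$$

If $j_s=j'_s$, put $\tilde g=g_y(\tilde a)$. By Eq. 3, the change in $\|D\|^2$ is
$$2(g-\tilde g)\cdot\theta+|g-\tilde g|^2\le(g-\tilde g)\cdot\theta\le-b_s.$$

If $j_s\ne j'_s$, let $\tilde g$ be the second run's update at its own input $\tilde x$. The change is at most $2g\cdot\theta-2\tilde g\cdot f_D(\tilde x)+2|g|^2+2|\tilde g|^2$. Here $g\cdot\theta\le\ell_y(\tilde a)-b_s$. By Eq. 3, $-\tilde g\cdot f_D(\tilde x)$ is at most the first run's loss on the second run's example. So the change is at most $CV_s-b_s$.

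Summing over rounds,
$$\|u^n-\tilde u^n\|^2+\sum_sb_s\le C\sum_sV_s\mathbf 1[j_s\ne j'_s].$$

Finally, $(\tilde a_y-\tilde a_z)_+\le\tilde a_y-\tilde a_z+|\tilde a_y|$, and $g\cdot a\le h_y(a)/2\le C$. Therefore
$$\sum_z\alpha^s_z\tilde m^s_z\le g\cdot a-g\cdot\theta+|g||\tilde a_y|\le b_s+CV_s.$$
Add this over the rounds with $x_s\notin A$. □

Lemma 5 is useful only when the selectors mostly agree, whereas $j$ and $\bar j$ never agree. The next lemma bridges the gap. We write $H$ for Shannon entropy, with natural logarithms.

**Lemma 6** (recoupling). *Let $j$ be uniform and independent of $\mathcal P$, and let $\Sigma$ be any discrete random variable. There is a joint law of $(\mathcal P,\Sigma,j,j')$ under which $(\mathcal P,\Sigma,j)$ has its original law, $(\mathcal P,\Sigma,j')$ has the original law of $(\mathcal P,\Sigma,\bar j)$, and*
$$\mathbb E\,\#\{s:j_s\ne j'_s\}\le\sqrt{2nH(\Sigma\mid\mathcal P)}.$$

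*Proof.* We use Marton's inequality (Marton, 1996): any law $\beta$ on $\{1,2\}^n$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\beta\|\mathrm{unif})/2}$.

Let $\beta$ be the conditional law of $j$ given $(\mathcal P,\Sigma)$, and $\bar\beta$ that of $\bar j$. They have the same divergence from the uniform law. Coupling both to that law gives a coupling of $\beta$ and $\bar\beta$ at expected distance at most $\sqrt{2n\,\mathrm{KL}(\beta\|\mathrm{unif})}$. The cube is finite, so this coupling can be chosen measurably. Draw $(j,j')$ from it.

The mean of the divergence is $I(j;\Sigma\mid\mathcal P)\le H(\Sigma\mid\mathcal P)$. Jensen's inequality finishes the proof. □

**Lemma 7.** *For two runs that are independent given $\nu$,*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \frac1n\mathbb E\big[\|u^n-\tilde u^n\|^2+B_n\big]=0.$$

*Proof.* Generate the runs from $j$ and $\bar j$. We build a summary $\Sigma$ of small entropy that captures both terms, and then recouple.

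A nonnegative integer variable with mean $m$ has entropy at most that of a geometric variable, namely $\log(1+m)+m\log(1+1/m)\le2\sqrt m$. Suppose each entry $N_k$ of an array of nonnegative integers vanishes outside a $\mathcal P$-measurable event $E_k$. Subadditivity of entropy and the Cauchy–Schwarz inequality then give
$$H\big((N_k)_k\mid\mathcal P\big)\le2\sqrt{\textstyle\sum_k\Pr(E_k)\ \sum_k\mathbb EN_k}.\tag{7}$$

**1. Summarizing $B_n$.** For a fixed example $\zeta$, let $\bar m^s_z(\zeta)$ be the mean of $\tilde m^s_z(\zeta)$ over the second run, given $\nu$. Evaluating all functions at $\zeta_{s,i}$, define
$$\Gamma_{siz}=\mathbf 1[x_{s,i}\notin A,\ j_s=i]\,\lfloor\alpha^s_z\bar m^s_z\rfloor,\qquad\tilde\Gamma_{siz}=\mathbf 1[x_{s,i}\notin A]\,\lfloor2\tilde m^s_z/\bar m^s_z\rfloor .$$
Set both to zero if $\bar m^s_z\in\{0,\infty\}$. These terms contribute nothing to $\mathbb EB_n$, because $\bar m^s_z=\infty$ only when $a_z=-\infty$, and then $\alpha^s_z=0$.

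Given $\mathcal P$, the array $\Gamma$ depends only on the first selector and $\tilde\Gamma$ only on the second. For any two selectors,
$$\textstyle\sum\Gamma_{siz}\tilde\Gamma_{siz}\le2B_n.\tag{8}$$

For independent runs, condition on $\nu$, $u^s$ and $\zeta_s$. Then $\tilde m^s_z(\zeta_s)$ has mean $\bar m^s_z(\zeta_s)$, so $\lfloor2\tilde m^s_z/\bar m^s_z\rfloor$ has mean at least 1. Consequently
$$\textstyle\mathbb EB_n\le\mathbb E\sum\Gamma_{siz}+M\kappa n\le\mathbb E\sum\Gamma_{siz}\tilde\Gamma_{siz}+M\kappa n.\tag{9}$$
Also $\mathbb E\sum\Gamma_{siz}\le\mathbb EB_n\le Cn$ by Lemma 5 and Eq. 6, and $\mathbb E\sum\tilde\Gamma_{siz}\le4Mn$. By Eq. 7, the two arrays have conditional entropy at most $Cn\sqrt\kappa$.

**2. Summarizing the displacements.** We use random sparsification in the manner of Maurey (Pisier, 1981). By dominated convergence, there is a finite-rank orthogonal projection $J$ on $\mathcal H$, independent of $n$, such that
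$$\mathbb E\big[|g_y(a)|\,\|(I-J)\phi(x)\|^2\big]\le\kappa^2 .$$
Apply $J$ to each component of $u^n$ and round the resulting coordinates to integers. There is a fixed number of them, each of mean absolute value $O(n)$, so their entropy is $O(\sqrt n)$.

Next, independently round each $\kappa\alpha^s_z(\zeta_s)$ to a neighboring integer with the same mean. The variance is at most $\kappa\alpha^s_z(\zeta_s)$. Store the result as $N_{siz}$ for $i=j_s$, and put $N_{siz}=0$ for the other $i$. By Eq. 7, this array has conditional entropy at most $Cn\sqrt\kappa$.

Let $v$ be the rounded projection of $u^n$ plus
$$\frac1\kappa\sum_{s,i,z}N_{siz}\,(e_{y_{s,i}}-e_z)\otimes(I-J)\phi(x_{s,i}).$$
The errors of the random rounding are conditionally independent and centered, so
$$\mathbb E\|v-u^n\|^2\le2\kappa n+O(1).\tag{10}$$
Construct $\tilde v$ from the second run in the same way.

Let $\Sigma$ collect all the integers from steps 1 and 2. Then $v$ and $\tilde v$ are functions of $(\mathcal P,\Sigma)$, and $H(\Sigma\mid\mathcal P)\le Cn\sqrt\kappa+o(n)$.

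**3. Recoupling.** Apply Lemma 6. Write $\mathbb E^*$ for expectation under the new law, with the runs now defined by $j$ and $j'$. The selectors differ in an expected fraction at most $C\kappa^{1/4}+o(1)$ of the rounds.

Each run keeps its joint law with $(\mathcal P,\Sigma)$. Thus the arrays $\Gamma,\tilde\Gamma$ stored in $\Sigma$ are still those of the two runs, and Eq. 10 still holds for each run. The law of $(\mathcal P,\Sigma)$ is unchanged, so Eqs. 8 and 9 give
$$\mathbb EB_n\le2\,\mathbb E^*B_n+M\kappa n.$$
Likewise $\mathbb E\|v-\tilde v\|^2=\mathbb E^*\|v-\tilde v\|^2$. Eq. 10 and the triangle inequality then give
$$\mathbb E\|u^n-\tilde u^n\|^2\le C\,\mathbb E^*\|u^n-\tilde u^n\|^2+C\kappa n+O(1).$$

**4. Applying stability.** Under the new law, each selector separately is uniform and independent of $\mathcal P$. By stationarity, each of the four random terms of $V_s$ has the integrable law of $|a_y|^q$ in Eq. 6. Hence $\mathbb E^*(V_s-L)_+\le\omega(L)$, where $\omega(L)\to0$ as $L\to\infty$ and $\omega$ does not depend on $s$, $n$ or $\delta$. Lemma 5 yields
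$$\limsup_n\frac1n\mathbb E^*\big[\|u^n-\tilde u^n\|^2+B_n\big]\le CL(\kappa^{1/4}+\kappa)+C\omega(L).$$
Combine this with step 3, let $\delta\to0$, and then let $L\to\infty$. □

### 3.4. Convergence of the Vote

*Proof of Theorem 1.* **1. The stationary residual is zero.** Take two runs that are independent given $\nu$, and let $D^s=u^s-\tilde u^s$. At the example $\zeta_s$,
$$2g^s\cdot f_{D^s}(x_s)+|g^s|^2=h_{y_s}(a^s)-2g^s\cdot\tilde a^s.$$
These terms are integrable, because $g^s$ and $D^s$ are in $L^2$. Expanding $\|D^{s+1}\|^2$ and using the symmetry of the runs,
$$\mathbb E\|D^{s+1}\|^2-\mathbb E\|D^s\|^2=2\,\mathbb Eh_y(a)-4\,\mathbb E[g^s\cdot\tilde a^s]-2\,\mathbb E\Big\|\int Q^s\Psi\otimes\phi\,d\nu\Big\|^2 .$$
The first term on the right is nonnegative by Eq. 6. The last tends to zero by parts 1 and 2 of Lemma 4. Outside $A$ we use $g^s\cdot\tilde a^s\le\sum_z\alpha^s_z\tilde m^s_z$. Summing over $s<n$ gives
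$$-\frac1n\sum_{s<n}\mathbb E[\mathbf 1_A\,g^s\cdot\tilde a^s]\le\frac1n\mathbb E\big[\tfrac14\|D^n\|^2+B_n\big]+o(1).\tag{11}$$

By part 3 of Lemma 4, $g^s$ vanishes outside $S$. By the independence of the runs,
$$\mathbb E[\mathbf 1_A\,g^s\cdot\tilde a^s]=\mathbb E[\mathbf 1_A\,Q^s\Psi\cdot\tilde a^s_S].$$
Replacing $Q^s\Psi$ by $\bar\Psi$ changes this by $o(1)$ as $s\to\infty$. For $q=2$, this follows from the Cauchy–Schwarz inequality. For $q=1$, the difference $Q^s\Psi-\bar\Psi$ is bounded and tends to zero in probability, while $\mathbf 1_A\tilde a^s_S$ has a fixed integrable law.

Since $\bar\Psi$ is constant along the second run, stationarity gives $\mathbb E[\mathbf 1_A\bar\Psi\cdot\tilde a^s_S]=\mathbb E[\mathbf 1_A\bar\Psi\cdot a_S]$. Part 4 of Lemma 4 and Eq. 11 now imply
$$\mathbb E[\mathbf 1_A|\bar\Psi|^2]\le\limsup_n\frac1n\mathbb E\big[\|D^n\|^2+B_n\big].$$
Let $\delta\to0$. By Lemma 7, $\bar\Psi=0$. The correlations $\langle\Psi,Q^s\Psi\rangle$ therefore tend to zero, and so
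$$\frac1n\sum_{s<n}\Psi\big(x,a\oplus f_{u^s}(x)\big)\to0\quad\text{in }L^2.\tag{12}$$
This holds for every invariant $\Lambda$ satisfying Eq. 6.

**2. Returning to the algorithm.** Let $\chi_L:[-\infty,0]\to[0,1]$ be continuous, equal to 1 on $[-L,0]$ and to 0 below $-2L$. Put
$$\Psi_L(x,a)=\sum_y\eta_y(x)\chi_L(a_y)g_y(a),$$
which is bounded and continuous. Lemma 1 gives $|g_y|\mathbf 1[|a_y|>L]\le C(1+|a_y|^q)/L$. By Eq. 5 and (L), almost surely,
$$\limsup_T\frac1T\sum_{t<T}\int|\Psi-\Psi_L|\,d\nu_t\le C/L.$$
By Eq. 6, also $\mathbb E|\Psi-\Psi_L|\le C/L$ under every limit point $\Lambda$.

Define the bounded variables
$$\xi_t=\int\Big|\frac1n\sum_{s<n}\Psi_L\big(x,f_{w^{t+s}}(x)\big)\Big|\,d\mu(x).$$
Their conditional mean given $\mathcal F_t$ is $F_{n,L}(\nu_t)$, for a bounded function $F_{n,L}$ that is continuous at proper states by (C). Fix a sample path on which Lemma 3 and these applications of (L) hold for all integers $n$ and $L$.

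Take a sequence of times along which $\int|R_T|\,d\mu$ tends to its upper limit and $\Lambda_T$ tends to some $\Lambda$. Averaging over windows of length $n$ alters the time average of $\Psi_L$ by $O(n/T)$. Therefore
$$\limsup_T\int|R_T|\,d\mu\le\int F_{n,L}\,d\Lambda+C/L.$$
By Eq. 12, $\limsup_n\int F_{n,L}\,d\Lambda\le C/L$. Letting $L\to\infty$ shows $\int|R_T|\,d\mu\to0$, and Lemma 2 completes the proof. □

### 3.5. Error Analysis for $\epsilon>0$

**Theorem 2** (error approximation). *Assume (U). Run Algorithm 1 with a deterministic parameter $\epsilon_t\in[0,1]$ in round $t$, and let $\epsilon=\limsup_t\epsilon_t$. For every distribution of the examples, almost surely,*
$$\limsup_T\int\|\pi_T-\eta\|_1\,d\mu\le\begin{cases}\epsilon&\text{if }M=2,\\2M^2\epsilon&\text{if }M>2.\end{cases}$$
*The same bound holds for the limiting excess of the error over the Bayes error.*

*Proof.* Run PA on the same examples, with weights $\tilde w^t$. In a given round, let $\theta$ and $\tilde\theta$ be the two score vectors, and let $\hat g$ be the change that AMIRA makes to $\theta$. Put $g=g_y(\theta)$ and $\tilde g=g_y(\tilde\theta)$.

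For $z\ne y$, let $r_z\ge0$ be the amount by which the margin over $z$ falls short of 1 after AMIRA's update, and set $r_y=0$. Then $r_z=0$ on $Z$. Elsewhere $r_z\le\epsilon_t$, because the update does not lower $\theta_y$ and leaves $\theta_z$ unchanged. The KKT conditions show that $\hat g=g_y(\theta-r)$. By Eq. 3, the change in $\|w-\tilde w\|^2$ is
$$2(\hat g-\tilde g)\cdot(\theta-\tilde\theta)+|\hat g-\tilde g|^2\le2(\hat g-\tilde g)\cdot r-|\hat g-\tilde g|^2=|r|^2-|\hat g-r-\tilde g|^2 .$$
Summing over rounds,
$$\sum_{t<T}|\hat g-r-\tilde g|^2\le\sum_{t<T}|r|^2.\tag{13}$$

Moreover, $|g-(\hat g-r)|=|\Pi_y\theta-\Pi_y(\theta-r)|\le|r|$. So the root mean square of $|g-\tilde g|$ over the rounds is at most $2\sqrt M\epsilon+o(1)$. By (L), the residuals of the two algorithms satisfy
$$\limsup_T\int\|R_T-\tilde R_T\|_1\,d\mu\le2M\epsilon.$$
The proof of Theorem 1 showed $\int|\tilde R_T|\,d\mu\to0$. Lemma 2 now gives the bound $2M^2\epsilon$.

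For $M=2$, AMIRA either makes the full update or none, and we may take $r=\hat g-g$ instead. Again $\hat g=g_y(\theta-r)$, and now $|r|\le\epsilon_t/\sqrt2$. Eq. 13 bounds the root mean square of $\|g-\tilde g\|_1=\sqrt2\,|g-\tilde g|$ by $\epsilon+o(1)$. Conclude as before, with $c_0=1$. □

The two theorems have the following consequences under (U).

1. The parameter $\epsilon$, introduced to trade margin against the number of updates, also bounds the limiting excess error on arbitrary noisy data.
2. Every deterministic schedule with $\epsilon_t\to0$ is universally consistent, however quickly or slowly it decreases.
3. The vote recovers $\eta$ itself, so the same run gives asymptotically optimal decisions for every matrix of misclassification costs.

## 4. Conclusions and Future Work

We have shown that one pass of Passive-Aggressive learning over i.i.d. data, with a fixed kernel satisfying (U) and a suitable vote, is strongly consistent for every distribution. AMIRA$_\epsilon$ comes within $O(\epsilon)$ of the Bayes error for a fixed number of classes. Kernel logistic regression with averaged predictions and a constant step size at most 2 is consistent by the same argument.

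The results are asymptotic. No rate can hold for all distributions (Devroye et al., 1996, Chapter 7), and we have not studied rates under smoothness assumptions. We also make no claim about plain weight averaging.

Our proof needs an update that never increases the distance between two weight vectors. MIRA and the 1-best multiclass update lack this property, and Theorem 2 says nothing useful at $\epsilon=1$. We leave open whether the excess error in Theorem 2 can be removed for fixed $\epsilon>0$ with a Gaussian kernel.

## References

Babichev, D. and Bach, F. Constant step size stochastic gradient descent for probabilistic modeling. In *Proceedings of UAI*, 2018. arXiv:1804.05567.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2, 2001.

Crammer, K. and Singer, Y. Ultraconservative online algorithms for multiclass problems. *Journal of Machine Learning Research*, 3, 2003.

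Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7, 2006.

Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Dieuleveut, A. and Bach, F. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44(4), 2016.

Freund, Y. and Schapire, R. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3), 1999.

Gelfand, A., Chen, Y., van der Maaten, L., and Welling, M. On herding and the perceptron cycling theorem. In *Proceedings of NIPS*, 2010.

Khardon, R. and Wachman, G. Noise tolerant variants of the perceptron algorithm. *Journal of Machine Learning Research*, 8, 2007.

Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24(2), 1996.

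Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. In *Proceedings of COLT*, 2020.

Steinwart, I. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51(1), 2005.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Tartar, L. Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*. Pitman, 1979.

Tewari, A. and Bartlett, P. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8, 2007.

Wu, T.-F., Lin, C.-J., and Weng, R. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5, 2004.

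Ying, Y. and Zhou, D.-X. Online regularized classification algorithms. *IEEE Transactions on Information Theory*, 52(11), 2006.

Ying, Y. and Zhou, D.-X. Unregularized online learning algorithms with general loss functions. *Applied and Computational Harmonic Analysis*, 42(2), 2017.

Zhao, K. and Huang, L. Simple online learning with approximate max margin and fast convergence. Manuscript, 2013.
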